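# The Computational Price of Covariance Uncertainty in Sensor Selection and Event Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider event detection from independent Gaussian snapshots when, under each hypothesis, the mean and the covariance are known only to lie in a convex set. The sets are compact and computationally tractable, and each fixes the covariance up to a factor $\kappa$ in the semidefinite order. For fixed error levels, let $N^\star$ be the number of snapshots that the best robust detector needs with a given set of sensors. We construct a polynomial-time detector that needs at most $KN^\star+O(K\sqrt{N^\star})$ snapshots, where $K=(\kappa+1)^2/(4\kappa)$, for any number of sensors. An associated criterion chooses among candidate sensor selections with the same guarantee. We prove that the constant $K$ is exact: for $\kappa>1$, unless NP = RP, no polynomial-time detector achieves a smaller one, even for zero means and polyhedral sets. It is also NP hard to approximate $N^\star$, or the worst-case Kullback-Leibler or Chernoff distance, within any factor below $K$. A second polynomial-time detector errs, for every $N\ge2$ and up to numerical tolerance, with probability at most $e^{-(N-1)C/\kappa}$, where $C$ is the worst-case Chernoff distance.

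**Keywords:** sensor selection, robust detection, covariance uncertainty, Chernoff distance, hardness of approximation

## I. Introduction

A sensor network rarely knows the distribution of its measurements exactly. The choice of active sensors, and the test run at the fusion node, must therefore work for a whole set of models. Since every snapshot costs energy, one wants a design that needs as few snapshots as this uncertainty allows.

**Problem statement.** Bajović, Sinopoli and Xavier [1] select $p$ out of $n$ sensors to decide between two Gaussian hypotheses. They maximize the worst-case Kullback-Leibler (KL) or Chernoff distance over ellipsoids of means, and they leave uncertain covariances for future work.

With uncertain covariances, two difficulties arise even for a fixed selection. The worst-case distance is a nonconvex minimization, and the likelihood ratio test for the closest pair of models need not work for the other models. We ask: *how close can an efficient selection criterion and an efficient detector come to the best robust performance?*

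**Contributions.** We determine the leading constant exactly. Suppose that the uncertainty sets are convex, compact and tractable, and that each fixes the covariance up to a factor $\kappa$. The answer is the Kantorovich ratio

$$K=\frac{(\kappa+1)^2}{4\kappa}.$$

1. For fixed error levels, a polynomial-time detector needs at most $K+o(1)$ times the optimal number $N^\star$ of snapshots. The benchmark is the best of all tests for the given sets, and the $o(1)$ term vanishes as $N^\star\to\infty$, uniformly in the dimension. The same computation gives a selection criterion, and selection and detection together lose the factor $K$ only once (Theorem 1).
2. At every sample size $N\ge2$, a second detector attains a fraction $1/\kappa$ of the worst-case Chernoff exponent, at the cost of one snapshot (Theorem 2).
3. For $\kappa>1$, no polynomial-time detector improves on $K$ unless NP = RP, and no polynomial-time criterion does unless P = NP. This includes approximations of the worst-case KL and Chernoff criteria (Theorem 3).

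Thus an uncertainty of 3 dB ($\kappa=2$) costs an efficient design 12.5% more snapshots in the worst case, and 10 dB costs a factor $3.025$. Without a bound on $\kappa$, no constant factor is achievable unless NP = RP.

We do not address the search over all $\binom np$ selections, which is NP hard even without uncertainty [1]. Our selection guarantee is relative to the candidates examined. Our hard instances are specially built polytopes with many more sensors than snapshots.

**Review of existing work.** Sensor selection by convex relaxation is developed in [2] for estimation. In robust testing, Huber and Strassen [3] give conditions under which one least favorable pair solves the problem. For Gaussians with a common known covariance and convex sets of means, the closest pair gives an optimal linear test [4]. Goldenshluger, Juditsky and Nemirovski [5] compute near-optimal tests by convex programming for this family and for Poisson and discrete observations.

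The closest work to ours is by Juditsky and Nemirovski [6]. They extend [5] to quadratic detectors and uncertain covariances, obtain computable error bounds, and note that the general guarantee of near-optimality is lost. Our second detector follows their saddle point scheme with a different bound on the moment generating function. Theorems 1 and 3 show how much of the lost guarantee can be recovered. Burnashev [7] characterizes, for a white noise null and growing dimension, the uncertainty sets that can be replaced by a single model.

Gaps between statistical and computational performance are known for sparse principal components under the planted clique assumption [8], and for sparse regression under a worst-case assumption [9]. Those parameter sets are nonconvex. Ours are convex, and the gap is found with its constant.

Our proofs borrow several ideas. The duality between a statistic and a hardest pair follows Polyanskiy and Wu [10]. The ratio $K$ is classical as the inefficiency of least squares [11], and Lemma 6 builds on the variance bound of Bhatia and Davis [12]. The reduction combines the passage from two-prover games to quadratic maximization [13], Wyner's soft covering [14], and Selman's argument on selectors for satisfiability [15].

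**Paper organization.** Section II gives the model and the main theorems. Section III constructs and analyzes the algorithms. Section IV discusses known covariances, and Section V concludes. The Appendix proves the hardness results.

## II. Problem Model: Formulation of the Robust Design Problem

### A. Problem model

The network produces independent snapshots $x_1,\dots,x_N\in\mathbb R^n$ from one Gaussian distribution. Under hypothesis $H_i$, $i=0,1$, its mean and covariance lie jointly in a known convex compact set.

**Sensor selection.** A selection matrix $E$ consists of $p$ distinct columns of $I_n$. The fusion node receives $y_t=E^\top x_t$, so it tests

$$H_i:\quad y_t\sim\mathcal N(m,S),\qquad \theta=(m,S)\in U_i .$$

The sets $U_i=U_i(E)$ are linear images of the original ones, hence convex and compact.

**Uncertainty sets.** We make two assumptions throughout.

*Range $\kappa$.* There are known matrices $L_0,L_1\succ0$ such that

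$$L_i\preceq S\preceq\kappa L_i\qquad\text{for all }(m,S)\in U_i. \tag{1}$$

If (1) holds for the whole network, it holds for every selection. The matrices $L_0$ and $L_1$ may be unrelated and arbitrarily ill conditioned. The model of [1] has $\kappa=1$.

*Tractability.* The input is rational and includes a bound on the radius of $U_i$. Linear functions can be maximized over $U_i$ in time polynomial in the input length and the number of accuracy digits. This is the usual condition for applying the ellipsoid method [16]. It covers ellipsoids, matrix intervals, and polytopes given by linear constraints with auxiliary variables.

### B. Formulation and main results

**Optimality criteria.** Fix error levels $\delta_0,\delta_1\in(0,1/2)$. A detector *meets the levels* if it errs with probability at most $\delta_i$ for every $\theta\in U_i$, $i=0,1$. Let $N^\star(E)$ be the least $N$ for which some detector, of any complexity, meets the levels. With $\Phi$ the standard normal distribution function, put

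$$z_i=\Phi^{-1}(1-\delta_i),\qquad z=z_0+z_1 .$$

The Chernoff distance of a pair $(\theta_0,\theta_1)$ is $\max_{s\in[0,1]}f_{\rm C}(s)$, where, with $\bar S=sS_0+(1-s)S_1$,

$$f_{\rm C}(s)=\frac{s(1-s)}2(m_1-m_0)^\top \bar S^{-1}(m_1-m_0)+\frac12\log\frac{|\bar S|}{|S_0|^s|S_1|^{1-s}}. \tag{2}$$

The worst-case Chernoff distance $C(E)$ is its minimum over $U_0\times U_1$. The worst-case KL distance is defined in the same way.

**Main results.** Polynomial time means polynomial in the input length, the number of snapshots and the number of accuracy digits. Section III-A defines a criterion $\gamma(E)$ and a detector R–V, both computable in polynomial time. Let $N_{\rm V}(E)$ be the sample size from which R–V meets the levels.

**Theorem 1.** There is a constant $A$, depending only on $\delta_0,\delta_1$, such that whenever $U_0(E)$ and $U_1(E)$ are disjoint,

$$\sqrt{N_{\rm V}(E)}-A\ \le\ \frac1{\gamma(E)}\ \le\ \sqrt K\left(\sqrt{N^\star(E)}+A\right). \tag{3}$$

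Consequently, if $\widehat E$ maximizes $\gamma$ over a family $\mathcal E$ of selections, then

$$N_{\rm V}(\widehat E)\le K\Big(\min_{E\in\mathcal E}\sqrt{N^\star(E)}+2A\Big)^2 .$$

If the two sets intersect, then $N^\star(E)=\infty$ and $\gamma(E)\le0$, so such selections play no role.

**Theorem 2.** For every tolerance $\xi>0$, one can compute in polynomial time a number $G\ge C(E)/\kappa-\xi$ and a detector with the following property. For every $N\ge2$ and every $\theta\in U_i$, $i=0,1$, its error probability is at most $e^{-(N-1)G}$.

The next theorem is proved in the Appendix. Call an instance *polyhedral* if all means are zero, $L_0=L_1=I$, and both covariance sets are given by linear constraints with auxiliary variables.

**Theorem 3.** Fix a rational $\kappa>1$, the error levels, and $K'\in[1,K)$. For every sufficiently large fixed integer $N_0$, the following hold for polyhedral instances.

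(a) It is NP hard to distinguish $N^\star\le N_0$ from $N^\star>K'N_0$. It is also NP hard to compute a number in $[C,K'C]$, and likewise for the worst-case KL distance.

(b) Unless P = NP, no polynomial-time algorithm, given two candidate selections, always returns one whose $N^\star$ is at most $K'$ times the smaller value.

(c) Unless NP = RP, no randomized polynomial-time algorithm, given the instance and $\lfloor K'N_0\rfloor$ snapshots, meets the levels on every instance with $N^\star\le N_0$.

Part (c) places no restriction on the form of the detector and does not ask it to certify its performance.

## III. Robust Selection and Detection Algorithms

**Methodology and structure.** Let $\bar y$ be the sample mean and $\widehat S$ the unbiased sample covariance. For a vector $a$ and a symmetric matrix $H$, put

$$T=a^\top\bar y+\operatorname{tr}(H\widehat S). \tag{4}$$

Both detectors decide $H_1$ when a statistic of this form exceeds a threshold $\tau$. Recall that $\bar y\sim\mathcal N(m,S/N)$ is independent of $\widehat S$, and that $\widehat S$ is distributed as the average of $N-1$ independent matrices $ww^\top$ with $w\sim\mathcal N(0,S)$. Hence $T$ has mean $\ell(\theta)$ and variance at most $v(\theta)/(N-1)$, where

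$$\ell(\theta)=a^\top m+\operatorname{tr}(HS),\qquad v(\theta)=a^\top Sa+2\operatorname{tr}(HSHS).$$

The obstacle is that $\sqrt v$ is not concave in $S$. We replace it by a concave upper bound and show that this costs at most a factor $K$ in the variance.

We use Sion's theorem [17] in the following form. If a continuous function on a product of two convex sets, one of them compact, is concave in one argument and convex in the other, then the supremum over the first and the infimum over the second commute.

### A. The variance-based algorithm: R–V

*1) Two preliminary bounds.*

**Lemma 4.** Let $X$ be a nonconstant polynomial of degree at most two in a Gaussian vector. The distribution function of the standardized sum of $k$ independent copies of $X$ is uniformly within $2/\sqrt k$ of $\Phi$.

*Proof.* Write $X-\mathbb EX=\sum_j[\lambda_j(g_j^2-1)+\beta_jg_j]$ with independent standard normal $g_j$. The variance is $\sigma^2=\sum_j(2\lambda_j^2+\beta_j^2)$, and the fourth cumulant is $48\sum_j(\lambda_j^4+\lambda_j^2\beta_j^2)\le12\sigma^4$. So the fourth central moment is at most $15\sigma^4$, and the third absolute central moment is at most $\sqrt{15}\,\sigma^3$. The Berry–Esseen inequality, whose constant for identically distributed summands is below $1/2$ [18], gives the claim. ∎

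For a pair of models, define

$$J=(m_1-m_0)^\top S_0^{-1}(m_1-m_0)+\tfrac12\operatorname{tr}\big[(S_0^{-1}S_1-I)^2\big].$$

An affine change of coordinates gives the *diagonal form* $\theta_0=(0,I)$, $\theta_1=(u,I+\operatorname{diag}d)$. In this form $J=\|u\|^2+\|d\|^2/2$.

**Lemma 5.** If some test with $N$ snapshots distinguishes $\theta_0$ from $\theta_1$ at levels $\delta_0,\delta_1$, then $z/\sqrt J\le\sqrt N+A_0$, where $A_0$ depends only on the levels.

*Proof.* All implied constants depend only on the levels. By adding snapshots and enlarging $A_0$, we may assume that $N$ is large. We may also assume $NJ<z^2$, since otherwise there is nothing to prove. Then $\max_j|d_j|=O(N^{-1/2})$.

The log-likelihood ratio of one snapshot is a quadratic polynomial. Its variances under $\theta_0$ and $\theta_1$, and the difference of its two means, are respectively

$$\sum_j\frac{u_j^2+d_j^2/2}{(1+d_j)^2},\qquad \sum_j\Big[(1+d_j)u_j^2+\frac{d_j^2}2\Big],\qquad \sum_j\frac{(2+d_j)u_j^2+d_j^2}{2(1+d_j)}.$$

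Each equals $J(1+O(N^{-1/2}))$. By the Neyman-Pearson lemma, some threshold on the total log-likelihood ratio meets the levels. By Lemma 4, this threshold lies at least $z_0-O(N^{-1/2})$ standard deviations above the mean under $\theta_0$, and at least $z_1-O(N^{-1/2})$ below the mean under $\theta_1$. Adding the two distances gives $\sqrt{NJ}\ge z-O(N^{-1/2})$, which implies the claim. ∎

*2) Relaxation phase.* Let $\operatorname{vec}$ identify the symmetric $p\times p$ matrices isometrically with $\mathbb R^{p(p+1)/2}$. For $\Omega=\sum_k\operatorname{vec}(A_k)\operatorname{vec}(A_k)^\top$, write

$$\Omega[X]=\sum_kA_kXA_k .$$

The entries of $\Omega[X]$ are linear functions of $\Omega$, so they do not depend on the decomposition. Let $R_i$ be the set of triples $\omega=(m,S,\Omega)$ such that $(m,S)\in U_i$ and

$$\Omega\succeq\operatorname{vec}(S)\operatorname{vec}(S)^\top, \tag{5}$$

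$$\Omega[L_i^{-1}]\preceq(1+\kappa)S-\kappa L_i, \tag{6}$$

$$\operatorname{tr}(X\Omega[X])\ge\operatorname{tr}(XL_iXL_i)\quad\text{for all symmetric }X. \tag{7}$$

Each condition can be written as a linear matrix inequality, and (5) and (6) bound $\Omega$. Thus $R_i$ is convex and compact.

Every $\theta\in U_i$ lifts to $R_i$ by taking equality in (5). Indeed, with $\widetilde S=L_i^{-1/2}SL_i^{-1/2}$, condition (6) becomes $(\widetilde S-I)(\kappa I-\widetilde S)\succeq0$, and (7) follows from $S\succeq L_i$. Define

$$\sigma(\omega)=\big(a^\top Sa+2\operatorname{tr}(H\Omega[H])\big)^{1/2}.$$

This is a norm in $(a,H)$ by (7), and it is concave in $\omega$. It equals $\sqrt{v(\theta)}$ at the lift of $\theta$. The next lemma controls it on the rest of $R_i$.

**Lemma 6.** Every $(m,S,\Omega)\in R_i$ satisfies $\operatorname{tr}(H\Omega[H])\le K\operatorname{tr}(HSHS)$ for all symmetric $H$. Hence $\sigma(\omega)^2\le Kv(m,S)$.

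*Proof.* By a congruence we may take $L_i=I$. By (5), $\Omega[X]=SXS+\sum_kZ_kXZ_k$ for some symmetric $Z_k$. The polynomial $Kx^2-(1+\kappa)x+\kappa$ has zero discriminant and so is nonnegative. Therefore (6) gives

$$\sum_kZ_k^2\preceq(1+\kappa)S-\kappa I-S^2\preceq(K-1)S^2 .$$

Put $Y_k=S^{-1/2}Z_kS^{-1/2}$ and $\Psi(X)=\sum_kY_kXY_k$. The map $\Psi$ is self-adjoint on symmetric matrices and preserves the semidefinite order. The last display says that $\Psi(S)\preceq(K-1)S$.

Let $\Psi(X)=\lambda X$ with $X\ne0$, and let $t>0$ be minimal with $-tS\preceq X\preceq tS$. Applying $\Psi$ gives $\pm\lambda X\preceq t(K-1)S$, so $|\lambda|\le K-1$. It follows that $\operatorname{tr}(X\Psi(X))\le(K-1)\operatorname{tr}X^2$ for every symmetric $X$. For $X=S^{1/2}HS^{1/2}$, this reads

$$\sum_k\operatorname{tr}(HZ_kHZ_k)\le(K-1)\operatorname{tr}(HSHS).$$

Adding $\operatorname{tr}(HSHS)$ to both sides finishes the proof. ∎

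*3) Criterion and detector.* Write $\ell(\omega)=\ell(m,S)$. The selection criterion is

$$\gamma(E)=\max_{(a,H)\ne0}\ \min_{\omega_0\in R_0,\ \omega_1\in R_1}\ \frac{\ell(\omega_1)-\ell(\omega_0)}{z_0\sigma(\omega_0)+z_1\sigma(\omega_1)}. \tag{8}$$

It is positive when $U_0$ and $U_1$ are disjoint, since they can then be strictly separated. R–V uses (4) with a maximizer of (8) and the threshold $\tau=\max_{R_0}(\ell+\gamma z_0\sigma)$. By (8), $\tau\le\min_{R_1}(\ell-\gamma z_1\sigma)$.

*Proof of Theorem 1.* We first bound the errors of R–V. Let $k=N-1$. For $\theta\in U_i$, the mean of $T$ lies on the correct side of $\tau$ by at least $\gamma z_i\sqrt k$ standard deviations. Lemma 4 applies to $\operatorname{tr}(H\widehat S)$, and adding an independent Gaussian does not increase the approximation error. So the error probability is at most

$$\Phi(-\gamma z_i\sqrt k)+2/\sqrt k .$$

Suppose $\sqrt k\ge1/\gamma+A_1$. Then $\gamma\sqrt k\ge1+A_1/\sqrt k$ and $A_1/\sqrt k\le1$. The first term is therefore at most $\delta_i-z_i\Phi'(2z_i)A_1/\sqrt k$. For $A_1=\max_i2/(z_i\Phi'(2z_i))$, the levels are met. This proves the left inequality in (3).

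For the right inequality, we find a hard pair of models. The function

$$\ell(\omega_1)-\ell(\omega_0)-\gamma\big(z_0\sigma(\omega_0)+z_1\sigma(\omega_1)\big)$$

is concave in $(a,H)$ and convex in $(\omega_0,\omega_1)$. By (8), its minimum over $R_0\times R_1$ is nonpositive for every $(a,H)$. Sion's theorem on the unit ball, together with homogeneity, gives one pair $(\omega_0,\omega_1)$ at which it is nonpositive for all $(a,H)$. Let $\theta_i\in U_i$ be the first two components of $\omega_i$, and put $\rho=\gamma\sqrt K$. Lemma 6 yields

$$\ell(\theta_1)-\ell(\theta_0)\le\rho\Big(z_0\sqrt{v(\theta_0)}+z_1\sqrt{v(\theta_1)}\Big)\quad\text{for all }(a,H). \tag{9}$$

We claim that $1/\rho\le z/\sqrt J+3z$ for this pair. This is clear if $\rho z\ge1/3$. Otherwise, pass to the diagonal form, which preserves (9). Taking $a=0$ and $H=\pm e_je_j^\top$ gives $|d_j|\le\sqrt2\rho z(1+|d_j|)$, so $|d_j|\le3\rho z$. Hence $v(\theta_1)\le(1+3\rho z)^2v(\theta_0)$ for all $(a,H)$.

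Now take $a=u$ and $H=\frac12\operatorname{diag}d$. Both the left side of (9) and $v(\theta_0)$ equal $J$. Thus $\sqrt J\le\rho z(1+3\rho z)$, which proves the claim.

An optimal robust detector distinguishes $\theta_0$ from $\theta_1$. By Lemma 5, $1/\rho\le\sqrt{N^\star}+A_0+3z$, which is the right inequality in (3). The statement about $\widehat E$ follows from $\gamma(\widehat E)\ge\gamma(E)$ and $K\ge1$. ∎

### B. The algorithm based on moment generating functions: R–M

For symmetric $X\prec S^{-1}$, let $\varphi(X,S)=-\log|I-SX|$. Put $f(x)=-\log(1-x)$. For $\kappa X\prec L^{-1}$, define

$$F_L(X)=\kappa^{-1}L^{-1/2}f\big(\kappa L^{1/2}XL^{1/2}\big)L^{-1/2}.$$

**Lemma 7.** Let $L\preceq S\preceq\kappa L$. Then

$$\varphi(X,S)\le\operatorname{tr}\big(SF_L(X)\big)\le\kappa^{-1}\varphi(\kappa X,S).$$

The first inequality holds for $\kappa X\prec L^{-1}$, and the second for $\kappa X\prec S^{-1}$.

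*Proof.* By a congruence, take $L=I$. Put $Y=\kappa X$ and $P=(S/\kappa)^{1/2}$, so that $\|P\|\le1$. Since $f$ is convex and $f(0)=0$, Jensen's inequality gives $f(e^\top PYPe)\le e^\top Pf(Y)Pe$ for every unit vector $e$. Summing over an eigenbasis of $PYP$ proves the first inequality.

For the second, let $S(t)=I+t(S-I)$ for $t\in[0,1]$. Then $Y\prec S(t)^{-1}$, and $W(t)=Y(I-S(t)Y)^{-1}$ is symmetric. We have $W'=W(S-I)W\succeq0$ and $W(0)=Y(I-Y)^{-1}\succeq f(Y)$. Therefore

$$\frac{d}{dt}\varphi(Y,S(t))=\operatorname{tr}\big((S-I)W(t)\big)\ge\operatorname{tr}\big((S-I)f(Y)\big).$$

Integrating from $\varphi(Y,I)=\operatorname{tr}f(Y)$ gives $\varphi(Y,S)\ge\operatorname{tr}(Sf(Y))$. ∎

Define

$$\psi_i(a,H,\alpha;\theta)=a^\top m+\frac{a^\top Sa}{2\alpha}+\frac\alpha2\operatorname{tr}\big(SF_{L_i}(H/\alpha)\big).$$

This function is affine in $\theta$. It is jointly convex in $(a,H,\alpha)$, because $f$ is operator convex and perspectives preserve convexity. With $\beta=1-\alpha$, let

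$$u_0=\max_{\theta\in U_0}\psi_0(a,H,\alpha;\theta),\qquad u_1=\max_{\theta\in U_1}\psi_1(-a,-H,\beta;\theta).$$

R–M minimizes $u_0+u_1$, to tolerance $\xi$, over the convex domain

$$0<\alpha<1,\qquad -\beta L_1^{-1}\prec\kappa H\prec\alpha L_0^{-1}.$$

It sets $G=-(u_0+u_1)$ and $\tau=u_0+\alpha G$, and it uses (4) with $H/2$ in place of $H$.

*Proof of Theorem 2.* Let $k=N-1$ and $\theta\in U_0$. By the first inequality of Lemma 7,

$$\log\mathbb E\,e^{kT/\alpha}=\frac{k\,a^\top m}\alpha+\frac{k^2a^\top Sa}{2N\alpha^2}+\frac k2\varphi(H/\alpha,S)\le\frac{ku_0}\alpha .$$

Markov's inequality gives $\mathbb P(T>\tau)\le e^{-kG}$. In the same way, $\mathbb P(T\le\tau)\le e^{k(u_1+\tau)/\beta}=e^{-kG}$ for $\theta\in U_1$.

It remains to show that $\inf(u_0+u_1)\le-C(E)/\kappa$. By Sion's theorem, it suffices to bound the infimum of $\psi_0+\psi_1$ for each fixed pair $(\theta_0,\theta_1)$. Given $s\in(0,1)$, take $\beta=s$ and

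$$\kappa a=\alpha\beta\,\bar S^{-1}(m_1-m_0),\qquad \kappa H=\alpha\beta\,(S_0^{-1}-S_1^{-1}). \tag{10}$$

Both $S_0^{-1}-\kappa H/\alpha$ and $S_1^{-1}+\kappa H/\beta$ equal $\alpha S_0^{-1}+\beta S_1^{-1}\succ0$. So this choice is feasible, and the second inequality of Lemma 7 applies. Moreover,

$$\varphi(\kappa H/\alpha,S_0)=\log\frac{|S_1|}{|\bar S|},\qquad \varphi(-\kappa H/\beta,S_1)=\log\frac{|S_0|}{|\bar S|}.$$

The terms of $\psi_0+\psi_1$ containing $a$ sum to $-(\kappa^{-1}-\frac12\kappa^{-2})\alpha\beta\,(m_1-m_0)^\top\bar S^{-1}(m_1-m_0)$. Since $\kappa\ge1$, comparison with (2) gives $\psi_0+\psi_1\le-f_{\rm C}(s)/\kappa$. Optimizing over $s$ completes the proof. ∎

### C. Complexities of R–V and R–M

For R–V, bisect on a trial value $\gamma'$. Each step maximizes, over the unit ball of $(a,H)$, the minimum over $R_0\times R_1$ of the numerator in (8) minus $\gamma'$ times the denominator. This is a convex-concave problem with $O(p^4)$ variables. Its value is zero for $\gamma'\ge\gamma$. For $\gamma'<\gamma$, condition (7) makes it at least $c(\gamma-\gamma')$, with $\log(1/c)$ polynomial in the input length. It suffices to find $\gamma'\le\gamma$ with $1/\gamma'\le1/\gamma+1$, which only changes $A$.

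For R–M, restrict $\alpha$ to $[\xi',1-\xi']$. Since $f_{\rm C}$ is concave and nonnegative, this retains a fraction $1-\xi'$ of the bound. The points (10) then lie in a compact convex part of the domain that is described by polynomially many digits. The ellipsoid method therefore applies to both algorithms.

## IV. The Case of Known Covariances

For $\kappa=1$, Theorem 2 justifies the maxmin Chernoff criterion of [1], for arbitrary tractable convex sets of means. Up to numerical tolerance, a single detector has error at most $e^{-(N-1)C(E)}$ for all admissible means.

The loss of one snapshot cannot be removed. Take $S_0=I_p$, $S_1=2I_p$, $m_1=0$ and $\|m_0\|^2\le2p$. Then $C(E)$ is proportional to $p$. However, a random mean $m_0\sim\mathcal N(0,I_p)$ is admissible with probability $1-e^{-\Omega(p)}$, and it gives a single snapshot exactly the law it has under $H_1$. For $N=1$, the two worst-case errors of every detector thus sum to at least $1-e^{-\Omega(p)}$.

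## V. Conclusions

For tractable convex uncertainty sets of covariance range $\kappa$, at fixed error levels, efficient detection and efficient comparison of selections cost a factor $(\kappa+1)^2/(4\kappa)$ in the leading term of the number of snapshots. A semidefinite relaxation attains this factor, and improving it would imply NP = RP. We do not know whether $\kappa$ in Theorem 2 can be replaced by $K$, or how the price grows with $p$ when $\kappa$ is unrestricted.

## Appendix: Proof of Theorem 3

The idea is to build a polytope that contains strongly correlated covariances exactly when a given formula is satisfiable. Snapshots from these covariances can be simulated without knowing a satisfying assignment.

We reduce from label cover. An instance $\mathcal L$ is a bipartite graph with $D$ edges, an alphabet $\Sigma$, and a map $h_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $h_e$ sends the label of $u$ to the label of $v$. By [19], [20], for every $\eta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from SAT such that:

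- for a satisfiable formula, some labeling satisfies all edges;
- for an unsatisfiable formula, no labeling satisfies more than a fraction $\eta$ of them.

By taking disjoint copies, we can make $D$ large and equal for any two given instances. Below, $o(1)$ refers to $D\to\infty$, and $N=\lfloor K'N_0\rfloor$.

### A. A pair that is hard to distinguish

Let $g$ be a power of two, and let $\Pi$ project onto the span of $r$ rows of a $g\times g$ Hadamard matrix. Then $\Pi$ is rational, with constant diagonal $r/g$. For rational $1<\lambda_1<\lambda_2<\kappa$, put $B=\lambda_1(I-\Pi)+\lambda_2\Pi$. The matrices $B$ and $B^2$ have constant diagonals, which we denote by $\mu$ and $\nu$.

As $(\lambda_1,\lambda_2,r/g)\to(1,\kappa,1/(1+\kappa))$, we have $\mu\to2\kappa/(1+\kappa)$ and $\nu\to\kappa$, so $\nu/\mu^2\to K$. We can therefore fix $B$ and $\zeta>0$ with

$$K'(\mu^2+4\zeta)<\nu. \tag{11}$$

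The dimension will be $p=qD$, where $q$ is a multiple of $g$. Set $B_0=B$ and $B_1=B+\varepsilon B^2$, with a rational

$$\varepsilon=(1+o(1))\,\frac z\nu\sqrt{\frac{2(\mu^2+4\zeta)}{N_0\,p}}. \tag{12}$$

Their diagonals are $\mu_0=\mu$ and $\mu_1=\mu+\varepsilon\nu$. For large $D$, we have $I\preceq B_b\preceq\kappa I$ for $b=0,1$.

**Lemma 8.** For every sufficiently small $\eta>0$, independently of $N_0$, and all large $D$, no test with $N$ snapshots distinguishes $\mathcal N(0,I_{p/g}\otimes B_0)$ from $\mathcal N(0,I_{p/g}\otimes B_1)$ at levels $\delta_0+4\eta,\ \delta_1+4\eta$.

*Proof.* The data consist of $Np/g$ independent samples from $\mathcal N(0,B_b)$. The pair $(B_0,B_1)$ has $J=g\varepsilon^2\nu/2=o(1)$. Let $z'$ be the value of $z$ at the new levels. If a test existed, Lemma 5 would give

$$z'\le\sqrt{NpJ/g}+o(1)\le z\sqrt{K'(\mu^2+4\zeta)/\nu}+o(1).$$

Since $z'\to z$ as $\eta\to0$, this contradicts (11). ∎

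Fix such an $\eta$ that also satisfies $(\kappa^2+1)\eta\le\zeta/2$, and fix the corresponding alphabet $\Sigma$.

### B. A codebook that hides labels

For a $q\times q$ permutation matrix $P$, let

$$S^b(P)=P(I_{q/g}\otimes B_b)P^\top,\qquad Z^b(P)=S^b(P)-\mu_bI .$$

Draw independent uniform permutations $P_{c,j}$ for $c\in\Sigma$ and $1\le j\le M$, and write $Z^b_{c,j}=Z^b(P_{c,j})$. Consider $N$ snapshots from $\mathcal N(0,S^b(P))$, with $P$ drawn once. Let $Q_b$ be their joint law when $P$ is a uniform permutation, and $Q_{b,c}$ their law when $P=P_{c,j}$ with $j$ uniform.

**Lemma 9.**

(i) Except with probability $(|\Sigma|M)^2e^{-\Omega(q\log q)}$, we have $|\operatorname{tr}(Z^b_{c,j}Z^b_{c',j'})|\le\eta q$ for all $b,j,j'$ and all $c\ne c'$.

(ii) If $M\ge\kappa^{qN}D^6$, then except with probability $|\Sigma|/D$, every $Q_{b,c}$ is within total variation distance $D^{-2}$ of $Q_b$.

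*Proof.* (i) A permutation partitions the coordinates into groups of size $g$. The matrix $Z^b(P)$ has zero diagonal, vanishes outside the groups, and has entries of magnitude at most $\kappa$.

Given two permutations, call a pair of coordinates *common* if it lies within a group for both. Put $k=\lfloor\eta q/(g\kappa)^2\rfloor\le q/4$. If there are no $k$ disjoint common pairs, the common refinement of the two partitions has fewer than $k$ cells of size at least two. The trace in question then has magnitude at most $kg^2\kappa^2\le\eta q$.

For a fixed first permutation, there are at most $2^{qg}$ sets of pairs lying within its groups. Placing the coordinates one at a time shows that $k$ given disjoint pairs lie within groups of the second permutation with probability at most $(2g/q)^k$. The product of these two numbers is $e^{-\Omega(q\log q)}$. A union bound over pairs of codewords proves (i).

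(ii) For every $P$, the density of the $N$ snapshots is at most $\chi(y)=(2\pi)^{-qN/2}e^{-\|y\|^2/(2\kappa)}$, and $\int\chi=\kappa^{qN/2}$. The density of $Q_{b,c}$ at $y$ is an average of $M$ independent terms whose mean is the density of $Q_b$. Its expected absolute deviation is thus at most $\chi(y)/\sqrt M$. Integrating, the expected total variation distance is at most $1/(2D^3)$. Markov's inequality and a union bound over $b$ and $c$ finish the proof. ∎

### C. The polytopes

Fix a codebook satisfying Lemma 9(i). Let $U_b(\mathcal L)$ consist of the block diagonal covariances with one $q\times q$ block

$$S_e=\mu_bI+\sum_{c,j}w_{e,c,j}Z^b_{c,j}$$

for each edge $e$. The variables $w_{e,c,j}\ge0$, $x_{v,c}\ge0$ and $t\in[0,1]$ are subject to

$$\sum_cx_{v,c}=t\quad\text{for every vertex }v,$$

$$\sum_jw_{e,c,j}=x_{v,c}=\sum_{c'\in h_e^{-1}(c)}x_{u,c'}\quad\text{for every }e=(u,v)\text{ and every }c .$$

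Each block is a convex combination of $\mu_bI$ and matrices $S^b(P)$. Hence every $S\in U_b(\mathcal L)$ satisfies $I\preceq S\preceq\kappa I$ and $\operatorname{tr}S=p\mu_b$.

**Satisfiable formulas.** Let $c(\cdot)$ be a labeling that satisfies all edges. Take $t=1$ and let $x$ be the indicator of this labeling. Then, for every choice of indices $j_e$, the polytope contains the matrix with blocks

$$S_e=S^b(P_{c(v),j_e}),\qquad e=(u,v). \tag{13}$$

**Unsatisfiable formulas.** If $t>0$, label the vertices independently, using the law $x_{v,\cdot}/t$ at $v$. The edge $(u,v)$ is satisfied with probability $\sum_cx_{v,c}^2/t^2$. So the average of $\sum_cx_{v,c}^2$ over the edges is at most $\eta$, which also holds for $t=0$.

Use $\|Z^b(P)\|_F^2\le\kappa^2q$ for terms with equal labels, and Lemma 9(i) for the others. This gives

$$\|S_e-\mu_bI\|_F^2\le\kappa^2q\sum_cx_{v,c}^2+\eta q .$$

Thus, for large $D$, every $S\in U_b(\mathcal L)$ satisfies

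$$\frac{\operatorname{tr}S^2}p\le\mu_b^2+(\kappa^2+1)\eta\le\mu^2+\zeta. \tag{14}$$

**Lemma 10.** Let $N_0$ and then $D$ be sufficiently large. If at least one of $\mathcal L_0,\mathcal L_1$ comes from an unsatisfiable formula, the instance $(U_0(\mathcal L_0),U_1(\mathcal L_1))$ has $N^\star\le N_0$.

*Proof.* Choose $b$ so that (14) holds throughout $U_{1-b}(\mathcal L_{1-b})$. The detector below depends on $b$, which is allowed in the definition of $N^\star$.

Let $V$ be the average of $(y_{2k-1}^\top y_{2k})^2/p$ over $k\le\lfloor N_0/2\rfloor$. Its mean is $\operatorname{tr}S^2/p$. Since $\mathbb E(y_1^\top y_2)^4\le9(\operatorname{tr}S^2)^2$, Chebyshev's inequality shows that $V$ deviates from its mean by more than $\zeta$ with probability at most $8\kappa^4/(\zeta^2\lfloor N_0/2\rfloor)$.

If $V>\mu^2+2\zeta$, decide $H_b$. Otherwise apply the energy test, which decides $H_1$ when

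$$\frac1{N_0}\sum_k\|y_k\|^2>p\mu+\frac{z_0}z\,p\varepsilon\nu .$$

Suppose first that $\operatorname{tr}S^2/p>\mu^2+3\zeta$. Then $H_b$ is true, and an error requires $V$ to deviate by more than $\zeta$.

Suppose next that $\operatorname{tr}S^2/p\le\mu^2+3\zeta$ and $H_i$ is true. The energy has mean $p\mu_i$ and variance at most $2p(\mu^2+3\zeta)/N_0$. By (12) and Lemma 4, the energy test errs with probability at most

$$\Phi\Big(-(1+o(1))\,z_i\sqrt{\tfrac{\mu^2+4\zeta}{\mu^2+3\zeta}}\Big)+\frac2{\sqrt{N_0}}.$$

The first term is below $\delta_i$ by a fixed amount. The only other possible error is $V>\mu^2+2\zeta$ under $H_{1-b}$, which by (14) requires a deviation of more than $\zeta$. For large $N_0$, the levels are met in both cases. ∎

### D. The reductions

A *selector* receives two formulas and, whenever exactly one is satisfiable, returns that one. A selector decides SAT [15]. Apply it to the two restrictions of the first variable, keep the returned formula, repeat, and check the final assignment. If the input is satisfiable, so is every formula kept.

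**Proof of (a).** Take $M=1$ and a large constant $q$. By Lemma 9(i), a suitable codebook of constant size exists, so the reduction is deterministic. Consider the instance $(U_0(\mathcal L),U_1(\mathcal L))$.

If the formula is unsatisfiable, Lemma 10 gives $N^\star\le N_0$. If it is satisfiable, then by (13) the two sets contain $I_{p/g}\otimes B_0$ and $I_{p/g}\otimes B_1$, up to a common permutation. Lemma 8 gives $N^\star>N$, and hence $N^\star>K'N_0$.

For the distances, use the diagonal form. The KL distance and $f_{\rm C}(s)$ are sums of nonnegative terms, one per coordinate. If $J$ or either distance tends to zero, then $\max_j|d_j|\to0$. Termwise Taylor expansion then shows that the KL and Chernoff distances are asymptotic to $J/2$ and $J/8$, uniformly in $p$.

In the satisfiable case, the pair above has $J=(1+o(1))z^2(\mu^2+4\zeta)/(\nu N_0)$. In the unsatisfiable case, every pair has $J\ge z^2/(\sqrt{N_0}+A_0)^2$, by Lemmas 5 and 10. By (11), for large $N_0$, the worst-case distances in the two cases are separated by a factor greater than $K'$.

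**Proof of (b).** Given two formulas, place their instances from (a) on two independent groups of $p$ sensors, and take the groups as the candidates. If exactly one formula is satisfiable, the algorithm must choose the group of the other formula. Returning the formula that it did not choose gives a polynomial-time selector, so P = NP.

**Proof of (c).** Let $q$ be the least multiple of $g$ that is at least $\log D$, and let $M=\lceil\kappa^{qN}\rceil D^6$. Since $N$ is constant, $M$ is polynomial in $D$. A random codebook satisfies both parts of Lemma 9 except with probability $O(1/D)$. Assume that it does.

Suppose that an algorithm $\mathcal A$ as in (c) exists. Given two formulas, form the instance $(U_0(\mathcal L_0),U_1(\mathcal L_1))$. Let $e_b$ be the probability that $\mathcal A$ decides $H_{1-b}$ when the $D$ blocks of its data are independent, each with law $Q_b$.

These data can be generated without a labeling. The polynomially many digits that $\mathcal A$ reads can be sampled in polynomial time with negligible total variation error. By repeated runs, we estimate $e_0$ and $e_1$ within $\eta$, except with probability $1/D$.

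The data arise from the pair of Lemma 8 through a random permutation whose law does not depend on $b$. Therefore

$$\max_b\,(e_b-\delta_b)>4\eta. \tag{15}$$

Now suppose that only formula $b$ is satisfiable. Lemma 10 gives $N^\star\le N_0$, so $\mathcal A$ errs with probability at most $\delta_b$ on every covariance (13). Average over independent uniform indices $j_e$. By Lemma 9(ii), the resulting law is within total variation distance $D\cdot D^{-2}$ of the simulated one. Hence

$$e_b-\delta_b\le1/D\le\eta .$$

By (15), $e_{1-b}-\delta_{1-b}>4\eta$. The index with the smaller estimated excess error is thus $b$.

We have built a randomized polynomial-time selector with failure probability $O(1/D)$. Take $D$ much larger than the number of variables. Then all calls succeed with probability at least $2/3$, and the final check excludes false positives. Hence SAT belongs to RP, and NP = RP. ∎
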